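# Braess's Ratio for Flows Over Time Is Exponential in a Power of the Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macko, Larson and Steskal showed that deleting links from a network with $n$ nodes can reduce the maximum latency of a Nash flow over time by a factor approaching $n-1$, and they asked for an upper bound on this ratio. We prove that, for large $n$, the worst ratio lies between $2^{n^{1/30}}$ and $2^{O(n\log n)}$. Both bounds concern networks with one source, one sink, constant capacities, no cycle of zero transit time, and a constant supply that the network can carry. Parallel links are allowed, and the lower bound uses many of them. The upper bound depends neither on the number of links nor on the capacities.

## 1 Introduction

Removing links from a network can make selfish traffic faster. This phenomenon is Braess's paradox [2], and the largest factor gained by a removal is Braess's ratio. For static flows with one source and one sink, the worst ratio on $n$ nodes is $\lfloor n/2\rfloor$ [13]. With two commodities it can be exponential [9].

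Static flows do not describe how congestion builds up. In the model of Koch and Skutella [8], based on Vickrey's queues [14], flow that exceeds the capacity of a link waits at its entrance, and every particle takes a quickest route. Macko, Larson and Steskal [10] studied Braess's paradox in this model, with the maximum latency as the social cost. They found ratios approaching $n-1$, conjectured which topologies admit the paradox, and asked how large the ratio can be.

Chen, Deng and Wang [3] recently proved the topological conjecture. Much less is known about the ratio. Cominetti, Correa and Olver [5] showed that latencies stay bounded whenever the network can carry the supply, but their bound depends on the common denominator of the capacities. To our knowledge, the literature contains no upper bound in terms of $n$ and no lower bound above $n-1$.

We show that the worst ratio is $2^{n^{\Theta(1)}}$. For the lower bound $2^{n^{1/30}}$, we start, as in [10], from paths with nearly balanced capacities. Small links between such paths make the queues evolve like an electrical circuit. We design a circuit that uses a long queue to drive exponentially many oscillations, which in turn make the queue longer. Its parts are modeled on charge pumps [7] and on frequency doublers with a Manley–Rowe power balance [11]. The resulting networks contain directed cycles, and we do not bound their number of links by a polynomial in $n$.

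For the upper bound, we prove that if the links with transit time at most $L$ can carry the supply, then no particle has latency above $n^{O(n)}L$. We use the potential of [5] to show that a weighted length of the equilibrium trajectory is at most polynomial in $n$ times the maximum latency. Measuring length through nested sublevel sets is familiar from gradient flows [1], although equilibria are not gradient flows. We then show that a very large latency would require a longer trajectory.

Section 2 fixes the notation and recalls the known results that we use. Section 3 proves the lower bound, and Section 4, which can be read independently, proves the upper bound.

## 2 The Model

An instance consists of a directed network $G=(V,E)$ with $n$ nodes, a source $s$, a sink $t$, capacities $c_e>0$, and free flow transit times $\tau_e\ge0$, which we call *lengths*. Parallel links are allowed. A constant supply enters the empty network from time $0$ on, and each link serves its queue in FIFO order at rate $c_e$.

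As is customary [12], every node is reachable from $s$ and reaches $t$, and no directed cycle has length zero. The supply is at most the capacity of a minimum cut, since otherwise latencies are unbounded in every subnetwork. We scale the capacities so that the supply is $1$.

A *Nash flow* sends flow only over currently shortest paths. The *label* $\ell_v(\theta)$ is the earliest time at which a particle entering at time $\theta$ can reach $v$. For $e=vw$, let $x_e(\theta)$ be the amount of flow that has entered $e$ by time $\ell_v(\theta)$, and put
$$z_e=\ell_w-\ell_v,\qquad q_e=[z_e-\tau_e]^+ .$$
Then $q_e$ is the waiting time on $e$. We call $e$ *queued* if $q_e>0$. Nash flows exist and have the following properties.

- **(N1)** The functions $\ell_v$ and $x_e$ are nondecreasing and Lipschitz. We have $\ell_s(\theta)=\theta$ and $x(0)=0$, and $\ell_v(0)$ is the distance from $s$ to $v$. Almost everywhere, $x'$ is a static $s$–$t$ flow of value $1$ [4, 8].
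- **(N2)** Almost everywhere, $x_e'=0$ if $z_e<\tau_e$. Moreover, $x_e'\le c_e\ell_w'$, with equality if $e$ is queued [4, 8].
- **(N3)** All Nash flows have the same labels [12, Theorem 3.1].
- **(N4)** After a finite time a *steady state* is reached. In it, $\ell_v'=1$ for all $v$, and $x'$ minimizes $\sum_e\tau_ex_e'$ among static flows of value $1$ that respect the capacities [5, Theorems 1 and 3].

By (N2), the support of $x'$ is acyclic, so $x'$ decomposes into $s$–$t$ paths along which labels do not decrease. Also,
$$(c_eq_e)'\le x_e' .\tag{1}$$

The *latency* is $\lambda(\theta)=\ell_t(\theta)-\theta$, and the *social cost* is $SC(G)=\sup_\theta\lambda(\theta)$. *Braess's ratio* is the maximum of $SC(G)/SC(G')$ over subnetworks $G'$ that can carry the supply, with $0/0=1$. Let $B(n)$ be its supremum over instances with at most $n$ nodes.

**Lemma 1.** *If $e=vw$ is queued at time $\theta$, then $\ell_w(\theta)\le\ell_t(\theta)$.*

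*Proof.* Suppose that $z_e>\tau_e$ and $\ell_w>\ell_t$ at time $\theta$. No link is queued at time $0$, so there is a last time $\theta_0<\theta$ at which one of these inequalities fails. On $(\theta_0,\theta)$ no flow path passes through $w$, so $\ell_w'=x_e'/c_e=0$. Since $\ell_v$ and $\ell_t$ are nondecreasing, both inequalities hold at $\theta_0$, a contradiction. ∎

## 3 Lower Bound on Braess's Ratio

The *overshoot* of a network is its social cost minus its steady state latency. If a network is followed by a link of capacity $1$, its overshoot remains on that link as a permanent queue; see [5] and [6, Example 2.2]. We replace this link by a module that first enlarges the queue and then releases it. A series of such modules makes the overshoot grow geometrically.

We design the modules in a continuous model. A *circuit* has a source $s$, a sink $t$, and internally disjoint $s$–$t$ paths called *stacks*. Each stack has at least one inner node and a positive *weight*, and $F$ is the total weight. For an inner node $v$, let $f_v$ be the weight of its stack and $v^-$ its successor. One stack has a single inner node $o$, the *inlet*, which receives a constant current $J>0$.

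Every node has a *height* $h_v$, with $h_t=0$. A *valve* from $v\ne t$ to $w\ne s$ carries the current $\varphi(h_v-h_w)$, where $\varphi$ is nondecreasing, Lipschitz, and zero on $(-\infty,0]$. Let $I_v$ be the net current into $v$, including $J$ if $v=o$. The heights evolve by
$$f_v\,(h_v-h_{v^-})'=I_v\quad(v\text{ inner}),\qquad F\,h_s'=J-I_t .\tag{2}$$
A *run* is a solution on a compact interval with $h_{v^-}\le h_v<h_s$ for all inner $v$.

Multiplying all weights and currents by a constant preserves runs, so we may normalize $F=1$. Runs can also be rescaled: $\sigma h(\theta/\sigma)$ is a run for the valves $\varphi(\cdot/\sigma)$.

Given a circuit with $F=1$, a run $h$ and a small $\varepsilon>0$, the *module* $M_\varepsilon$ has the following links.

- Each edge of a stack of weight $f$ becomes a *stack link* of length $0$ and capacity $(1-\varepsilon J)f$.
- There are links $so$ of length $0$ and $ot$ of length $1$, both of capacity $\varepsilon J$. Together with the stack links they form the *core*, which has capacity $1$.
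- Each valve becomes parallel links of lengths $k\varepsilon$ and capacities $\varepsilon\big(\varphi(k\varepsilon)-\varphi((k-1)\varepsilon)\big)$, for $1\le k\le(1+\max h_s)/\varepsilon$. Links of capacity zero are omitted.
- There is a *bypass* $st$ of length $2$ and capacity $\varepsilon^2$.

The next proof shows that $\ell_t-\ell_v$ follows the height $h_v$.

**Lemma 2.** *Let $G$ have overshoot $H>0$ and no link leaving its sink. Suppose that a run starts with $h_s=H$ and all other heights zero, ends with $h_s=H'$, and has $h_o<1$ throughout. For small $\varepsilon$, the series composition of $G$ and $M_\varepsilon$ has overshoot at least $H'-3$.*

*Proof.* Here $s$ and $t$ denote the ends of the module, and implied constants are independent of $\varepsilon$. The flow on $G$ is a Nash flow of $G$. So, by (N3), $\ell_s(\theta)-\theta$ is the latency of $G$, which is constant from some time $\Theta$ on.

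For a stack link $e=vw$, put $Y_e=c_e\ell_w-x_e$. By (N2), $Y_e$ is nondecreasing, and it is constant while $z_e>0$. Let $X_v$ be the net cumulative flow into $v$ over links other than stack links. If $e^+$ and $e$ are the stack links entering and leaving $v$, flow conservation gives
$$c_ez_e=X_v+Y_e-Y_{e^+},\qquad \sum_{e\text{ last}}Y_e=(1-\varepsilon J)\ell_t-\theta+X_t ,\tag{3}$$
where the sum is over the last links of the stacks. Applying the first identity at the latest time with $z_e\le0$ gives
$$Y_e(\theta)\le Y_{e^+}(\theta)+\max_{[0,\theta]}(-X_v).\tag{4}$$

*Up to time $\Theta$.* By (1), all labels are $O(1)$. Hence the links of the module other than stack links carry $O(\varepsilon)$ in total. By (3) and (4), $z_e\le O(\varepsilon)$ on every stack link except the first ones. Since $\ell_t\ge\ell_s$ and $Y_e$ is monotone, (3) also gives
$$\sum_{e\text{ last}}Y_e(\Theta)\ge SC(G)-O(\varepsilon).$$
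Let $\theta_0\le\Theta$ be the latest time at which some first link is not queued. At that time $\ell_t\le\ell_s+O(\varepsilon)$, and by Lemma 1 the same bound holds for the heads of all first links. Therefore
$$\sum_{e\text{ first}}Y_e(\Theta)=\sum_{e\text{ first}}Y_e(\theta_0)\le \ell_s(\theta_0)-\theta_0+O(\varepsilon)\le SC(G)+O(\varepsilon).$$
Together with (4), these bounds show that the values $Y_e(\Theta)$ along each stack agree up to $O(\varepsilon)$. By (3), at time $\Theta$ we have $\ell_t-\ell_s=H+O(\varepsilon)$, and $\ell_t-\ell_v=O(\varepsilon)$ for inner $v$.

*After time $\Theta$.* Write $\theta=\Theta+\xi/\varepsilon$, and let $E(\xi)$ be the largest value of $|\ell_t-\ell_v-h_v|$ up to time $\xi$ of the run. Put $R=\varepsilon+\int_0^\xi E$.

While $E$ is below a suitable constant, all core links leaving $s$ are queued, and the core link of length $1$ is unused. The links of a valve $vw$ carry flow at the total rate
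$$\varepsilon\big(\varphi(h_v-h_w)+O(E+\varepsilon)\big)\ell_w' .$$
The function $\varepsilon(\ell_w(\theta)-\ell_w(\Theta))$ is nondecreasing and equals $\xi+O(\varepsilon)$. We integrate by parts, using that $\varphi(h_v-h_w)$ is Lipschitz and $E$ is monotone. This gives $X_v=\int_0^\xi I_v+O(R)$ for all $v\ne s$.

For inner $v$ this integral equals $f_v(h_v-h_{v^-})\ge0$. On the first links $Y_e$ is constant, so (4) keeps every $Y_e$ within $O(R)$ of $Y_e(\Theta)$. Comparing (3) with (2) now yields $E=O(R)$. By Gronwall's inequality, $E=O(\varepsilon)$ throughout the run. Thus $\ell_t-\ell_s$ reaches $H'-O(\varepsilon)$.

*The steady state.* If $\ell_t-\ell_s>2$ in the steady state, then $x'$ uses the bypass. In the module, subtract $x'$ from the flow that saturates the core. The difference contains a cycle that uses the bypass backwards and only core links forwards. Its cost is at most $1-2<0$, contradicting (N4). Hence $\ell_t-\ell_s\le2$ in the steady state, and the lemma follows. ∎

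By (2), $h_s$ grows as long as the sink receives less than $J$. The difficulty is to keep the inlet low, because its current must be moved up through many scales of height, although valves conduct only downwards. The following circuit, the *engine*, does this with one oscillating pump for each scale.

**Lemma 3.** *For every sufficiently large $N$ there is a circuit with $O(N^{13})$ nodes, $1\le F=O(N^7)$, $J=O(1)$ and no valve at $s$, whose valves into $t$ can carry at most $J-1$ in total. The equations (2) for its inner nodes have a solution $\bar h$ on $[0,1]$ with*
$$\bar h_{v^-}<\bar h_v=O(N^4)\quad(v\text{ inner}),\qquad \bar h_o=O(N^42^{-N}).$$

*Proof.* We prescribe $\bar h$ and choose valves that deliver exactly the currents it requires. Put $\gamma=N^{-2}$ and $\zeta=\exp(2\pi i/5)$.

*Building blocks.* A *static node* is the only inner node of a stack of weight $1$ and has constant height. Its net current must vanish.

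A *ring* of frequency $\omega$ and amplitude $a\in\mathbb C$ consists of five nodes $p\in\mathbb Z_5$. Their heights are a common *base height* plus the *displacements* $\operatorname{Re}(ae^{i\omega\theta}\zeta^p)$. The ring *receives* $I\in\mathbb C$ if its node $p$ receives the current $\operatorname{Re}(Ie^{i\omega\theta}\zeta^p)$.

A *column* of weight $f$ consists of five stacks of weight $f$ whose inner nodes, counted from the sink, form rings of a common frequency. By (2), a ring of amplitude $a$ directly above one of amplitude $a^-$ must receive $i\omega f(a-a^-)$, where $a^-=0$ for the lowest ring. We call this its *demand*. For $k\in\{1,2\}$ and $k'\in\{0,1,2\}$ we will use
$$\sum_{p}\operatorname{Re}(X\zeta^{-kp})\operatorname{Re}(X'\zeta^{k'p})=\begin{cases}\frac52\operatorname{Re}(XX')&\text{if }k=k',\\0&\text{otherwise.}\end{cases}\tag{5}$$

A *coupling* carries a signed current from one node to another, given by a polynomial in the difference of their displacements. A linear coupling of *conductance* $g$ carries $g$ times this difference. A coupling is *monotone* if it is nondecreasing on the interval of differences that occur.

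Write a monotone coupling as a function $\psi$ of the height difference, extended by constants outside that interval. Two opposite valves realize $\psi-\psi(0)$. They therefore reproduce the coupling up to a constant *offset* $-\psi(0)$, which is bounded by the largest absolute current of the coupling.

Linear couplings between nodes of equal base height have no offset. In particular, equal conductances among the five nodes of a ring of amplitude $a$ let it receive $-ga$, for any $g\ge0$. We call these *internal couplings*.

*The pumps.* We first describe a pump of frequency $1$. Put $m=\gamma^{-2}$, $W=N^3$ and $a_0=1/(2+i)$, and define $a_l,b_l$ for $0\le l\le m$ by
$$a_l\pm b_l/\gamma=a_0\,(1-i\gamma\pm i\gamma^2)^{-l}.$$
Take a light column of weight $1/N$ with amplitudes $a_0,\dots,a_m$, and a heavy column of weight $W$ with amplitudes $b_1,\dots,b_m$. Note that $b_0=0$. The rings with index $l$ have base height $3(l+1)$. For $l\ge1$ their demands are
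$$\tfrac\gamma N(b_l-a_l)\qquad\text{and}\qquad\tfrac\gamma N(a_l-b_l)-\gamma\big(W-\tfrac1N\big)b_l .$$
These are met by conductances $\gamma/N$ between corresponding nodes and by internal couplings. The lowest light ring is the *input ring*. Its demand $ia_0/N$ will be met later.

Since $-m\ln(1-i\gamma\pm i\gamma^2)=i/\gamma\mp i-\frac12+O(\gamma)$, we have
$$A:=|b_m|=\gamma|a_0|\big(e^{-1/2}\sin1+O(\gamma)\big)=\Theta(\gamma).$$
Put $Y=3(m+1)$ and $\mu=A/Y$. Extend the heavy column by rings of base heights $Y+2l\mu A$ and amplitudes $b_m(1-i\mu)^{-l}$, for $1\le l\le\lceil1/(2\mu^2)\rceil$. These $O(N^{12})$ rings reach height $2Y$. Their amplitudes $b$ satisfy $A/2\le|b|\le A$, and their demands are $-\mu Wb$. Consecutive amplitudes differ by at most $\mu A$, so every node stays above its successor.

Place static nodes at the heights $Y,Y+3\beta,\dots,2Y$, with $A/200\le\beta\le A/100$. Consider a ring whose base height lies in the middle third between two consecutive static nodes. Let its distances from the lower and the upper one be $d_1,d_2\in[\beta,2\beta]$. Put $\sigma=A^2/16$ and let $0\le\delta\le\mu W/(25A)$. A node of this ring with displacement $u$ receives from the lower static node, and sends to the upper one, the respective currents
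$$\delta(u+d_1)(u-\sigma/d_1)\qquad\text{and}\qquad\delta(u-d_2)(u+\sigma/d_2).$$
Both couplings are monotone, because $\sigma/d_1,\sigma/d_2>3A$. Both vanish when the heights are equal, so they have no offset.

The net current into the node is $-\delta gu$, where $g=\sigma/d_1+\sigma/d_2-d_1-d_2\le25A$. Hence internal couplings can meet the remaining demand of every new ring. Summed over the five nodes, each of the two currents equals the constant
$$5\delta\big(|b|^2/2-\sigma\big)\ge5\delta A^2/16 .$$
Each middle third contains $\Omega(1/\mu)$ rings. By choosing their values of $\delta$, we can pass any constant current up to $\Omega(WA)=\Omega(N)$ from each static node to the next higher one. We pass the current $J=O(1)$ specified below.

For $0\le j\le N$, pump $j$ is a copy with heights and time divided by $2^j$. It has frequency $2^j$ and the same currents. We identify the highest static node of pump $j$ with the lowest one of pump $j-1$. The lowest static node of pump $N$, at height $2^{-N}Y$, is the inlet. The highest static node of pump $0$ sends the constant current $J$ through a valve to a new one-node stack of weight $1$, whose height is $1+J\theta$.

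*The generator.* It remains to drive the input rings. Put $K=N^3$ and $r_l=\min(l/K,\,1,\,3-l/K)$. Let $\rho=e^{i\pi/6}/\sqrt3$, so that $1-\rho=\bar\rho$ and $\rho^3$ is imaginary.

For $0\le j\le N$, take two columns $C_j,C_j'$ of weight $1$ and frequency $\omega=2^j$. Their amplitudes are $r_le^{i\gamma l}/\omega$ and $\rho r_le^{i\gamma l}/\omega$, respectively, for $1\le l\le3K$. Their base heights are $Y'+3l$, where $Y'=O(N^4)$ is sufficiently large. These columns and one static node at height $Y'$ form the *generator*. The rings of $C_j$ with $K<l\le2K$ are its *middle rings*.

A generator ring of amplitude $a$ has demand $-\omega a\sin\gamma+O(1/K)$. Define the *power* of a current $I$ at this ring as $\omega\operatorname{Im}(I\bar a)$. The top amplitude of each column is zero, so the total power of its demands is
$$\omega^2\sum\operatorname{Re}\big((a-a^-)\bar a\big)=\frac{\omega^2}2\sum|a-a^-|^2=O(K\gamma^2)=O(1/N).$$

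*Driving the pumps.* For each middle ring of $C_j$, with amplitude $a$, put $k=\omega^2\bar a/(NK)$. Join its node $q$ to node $p$ of the input ring of pump $j$ by the conductance $\frac25\big(|k|+\operatorname{Re}(k\zeta^{p-q})\big)\ge0$. By (5), the input ring receives in total
$$K\big(ka-2|k|a_0/\omega\big)=(1-2a_0)/N=ia_0/N,$$
which is its demand. The middle ring receives $\bar ka_0/\omega-2|k|a=O(1/(NK))$.

The generator lies above the pumps, so the offsets of these couplings are nonnegative currents into the input rings. Their sum over all pumps is $O(1)$, and we define $J-1$ to be this sum. Each input node passes its offsets to $t$ through a valve that operates at its maximum value.

*Doubling the frequency.* Pair the middle rings of $C_j$ with those of $C_{j+1}$. Consider one pair, with frequencies $\omega,2\omega$, amplitudes $a,b$ and displacements $u_p,v_q$. For a real $P$, define $\kappa$ by $\frac52\omega\kappa b\bar a^2=-iP$. Let the coupling from node $p$ of the first ring to node $q$ of the second carry
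$$\operatorname{Re}(\kappa\zeta^{2p-q})\,(u_p-v_q)^2 .$$
By (5), the second ring receives $\frac54\bar\kappa a^2$, which has power $P$. Node $p$ of the first ring receives $5u_p\operatorname{Re}(\kappa be^{2i\omega\theta}\zeta^{2p})$. This consists of the ring current $\frac52\kappa b\bar a$, which has power $-P$, and the third harmonic
$$\operatorname{Re}\big(-iP\omega^3(ae^{i\omega\theta}\zeta^p)^3\big).$$

We remove this harmonic exactly. If $z=\operatorname{Re}\xi$, then $4z^3-3|\xi|^2z=\operatorname{Re}\xi^3$. The displacement difference from node $p$ to the corresponding node of $C_j'$ has $\xi=\bar\rho ae^{i\omega\theta}\zeta^p$. The difference from that node to the static node of the generator has $\xi=\rho ae^{i\omega\theta}\zeta^p$. Both $\bar\rho^3$ and $\rho^3$ are imaginary, so real multiples of these two cubics carry the harmonic to the static node. There the five contributions cancel.

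All these couplings have currents $O(|P|)$ and slopes $O(\omega|P|)$. Use $P=P_j/K$ on the pairs between $C_{j-1}$ and $C_j$, and put $P_{N+1}=0$. Choose $P_N,\dots,P_1$ successively so that, for each $j\ge1$, the total power received by $C_j$ and $C_j'$ equals that of their demands. Then $P_j=P_{j+1}+O(1/N)$, so $P_j=O(1)$.

*Meeting the remaining demands.* Fix $j\ge1$, and let $\mathbf a=(a_R)$ be the vector of amplitudes of the rings $R$ in $C_j$ and $C_j'$. The unmet demand of $R$ is $-\omega a_R\sin\gamma+E_R$, where $E_R=O(1/K)$. By the choice of $P_j$, the product $\mathbf E^*\mathbf a$ is real. Hence
$$\Gamma=\frac{\mathbf E\mathbf a^*+\mathbf a\mathbf E^*}{\|\mathbf a\|^2}-\frac{(\mathbf E^*\mathbf a)\,\mathbf a\mathbf a^*}{\|\mathbf a\|^4}$$
is Hermitian and satisfies $\Gamma\mathbf a=\mathbf E$. Its entries are $O(\omega/K^2)$, since $\|\mathbf a\|^2\ge K/\omega^2$. For each two distinct rings $R,S$, join node $p$ of $R$ to node $q$ of $S$ by the signed conductance $\frac25\operatorname{Re}(\Gamma_{RS}\zeta^{p-q})$. By (5), ring $R$ receives $E_R-\Gamma_{RR}a_R$.

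We now make all couplings monotone. Whenever two rings are joined by couplings that are not monotone, add the same conductance to all $25$ pairs of their nodes, equal to the largest absolute slope involved. Do the same for the five pairs between a ring and the static node.

The displacements in a ring sum to zero. So these additions do not affect the static node, and each ring $R$ receives only $-O(\omega/K)a_R$, with a real coefficient. Its unmet demand is now
$$-\omega\big(\sin\gamma-O(1/K)\big)a_R .$$
Since $\gamma K=N$ is large, internal couplings meet this demand.

*Driving the generator.* Replace all couplings by valves. What is left unbalanced are the offsets at generator nodes and the demands of $C_0$ and $C_0'$. Thus each generator node $v$ lacks a current $g_v(\theta)$ that is a constant plus a sinusoid of frequency $1$. We have $|g_v|,|g_v'|\le C$ for an absolute constant $C\ge1$.

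Add two one-node stacks of weight $1$, one above the generator and one below it. The upper node sends $2C(2-\theta)+g_v(\theta)$ to each generator node $v$, and $v$ sends $2C(2-\theta)$ to the lower node. The upper node falls and the lower node rises, at speeds between $2$ and $O(N^4)$. Suitable initial heights of size $O(N^4)$ keep them on their respective sides of the generator.

Generator nodes move at speed at most $1$. So each of these positive, decreasing currents flows across a positive height difference that decreases at speed at least $1$. It is therefore a nondecreasing Lipschitz function of that difference, and extends to a valve.

All equations now hold exactly. The heavy columns dominate the number of nodes, and the $O(N^7)$ static nodes dominate the weight. ∎

Lemma 2 requires a run whose inner heights start at zero. We therefore add valves that bring the engine to its initial state and then close.

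**Lemma 4.** *For every sufficiently large $N$ there is an integer $P=O(N^{13})$ with the following property. For every $0<H\le2^N$, some circuit with at most $P$ nodes has a run that starts with $h_s=H$ and all other heights zero, ends with $h_s\ge(1+1/P)H$, and has $h_o<1$ throughout.*

*Proof.* Let $F$ be the weight of the engine. Choose $U=O(N^4)$ with $\bar h_v\le U$, $J\le U/2$ and $\bar h_o\le2^{-N}U$, and put $y=10U\exp(1)$. Add two stacks $s,u,u^-,t$ and $s,w,t$, each of weight $F$. Add the following valves, where $v$ ranges over the inner nodes of the engine:

1. from $s$ to $u$ and from $s$ to $u^-$, the valve $\Lambda^2F[z-y]^+$;
2. from $u$ to $w$, the valve $\Lambda F[z-y-2U]^+$, and from $u$ to $v$, a valve $\Lambda\varphi_v$ defined below;
3. from $s$ to $v$, the valve $\kappa\min(1,[z]^+)$.

We fix a small $\kappa>0$ and let $\Lambda\to\infty$. Start with $h_s=2y$ and all other heights zero. Since $1\le J-I_t\le J$, the height $h_s$ increases and satisfies
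$$2y+\theta/(3F)\le h_s\le2y+\theta U/2 .$$

*First stage.* Until time $\Lambda^{-3/2}$, all currents other than those of type 1 move $o(1)$ in total. In the time $\xi=\Lambda^2\theta$, the limiting solution has $h_{u^-}=y(1-e^{-\xi})$. It has $h_u-h_{u^-}=y\xi e^{-\xi}$ until $\xi=1$, when the valve into $u$ closes. So the stage ends with $h_{u^-}=y+o(1)$, $h_u=y+10U+o(1)$, and all other inner heights $o(1)$.

From then on, $h_{u^-}$ is nondecreasing and at most $h_s-y$. All valves leaving $u$ will vanish below $y+2U$. As long as heights are nonnegative, it follows that $h_u\ge y+2U$ and that the valve into $u$ stays closed.

*Second stage.* In the time $\xi=\Lambda\theta$, the limiting system has $h_{u^-}=y$, and only valves of type 2 act. In this system we prescribe the current $200m_v[\frac1{10}-\xi]^+$ from $u$ to $v$, where
$$m_v=f_v\big(\bar h_v(0)-\bar h_{v^-}(0)\big)>0,\qquad\sum_vm_v\le FU .$$
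At $\xi=\frac1{10}$ the engine is in the state $\bar h(0)$, while $h_w\le0.8U$ and $h_u\ge y+8U$. Until then, $h_u-h_v$ decreases at speed at least $5U$ and remains at least $y+7U$. Hence the prescribed current defines a valve $\varphi_v$ that vanishes on $(-\infty,y+7U]$ and is closed after $\xi=\frac1{10}$.

Afterwards $h_u-h_w$ tends to $y+2U$, and $h_u+h_w\le y+10U$. We end the stage at a fixed $\xi>\frac1{10}$ with $h_u<y+6.25U$. By continuous dependence, the actual system follows this limit up to $o(1)$.

*Third stage.* Until $\theta=1$, the node $u^-$ rises by at most $U/2+o(1)$, and $h_u-h_{u^-}$ does not increase. So $h_u<y+7U$, and the valves $\varphi_v$ stay closed. The engine starts within $o(1)$ of $\bar h(0)$ and is perturbed only by the currents $\kappa$. For small $\kappa$ and large $\Lambda$, it follows $\bar h$ as closely as we wish. In particular, $h_o\le2^{1-N}U$ in all three stages.

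To see that this is a run, we check that $h_v\ge h_{v^-}$ in the engine. In the first stage, the current $\kappa$ dominates the $o(1)$ currents of the engine's valves. In the second stage, until $\xi=\frac1{20}$, the currents from $u$ have order $\Lambda$ and dominate. After that, $h_v-h_{v^-}$ is close to a positive limit. The inequalities at $u,u^-,w$ follow from the bounds above, and all inner heights stay below $y+11U<2y$.

The height $h_s$ grows by a factor of at least $1+1/(6yF)=1+\Omega(N^{-11})$. Rescaling the run by $H/(2y)$ completes the proof. ∎

**Theorem 5 (Lower bound on Braess's ratio).** *For all sufficiently large $n$, we have $B(n)\ge2^{n^{1/30}}$.*

*Proof.* Take $N$ and $P$ as in Lemma 4, and put $T=60P$. Let $G_0$ have the links $st$, $sv$, $vt$, $vt$, with respective capacities $\frac13,\frac34,\frac13,1$ and lengths $T,0,0,T$. By [5, Example 1], $\ell_t'$ takes the values $3,\frac32,\frac{12}{13},1$ in turn, with breakpoints $T/2$, $7T/10$ and $2T$. So $G_0$ has overshoot $T/10=6P$.

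While the overshoot $H$ is at most $2^N$, append a module given by Lemmas 2 and 4. The new overshoot is at least
$$(1+1/P)H-3\ge\big(1+1/(2P)\big)H .$$
After at most $2PN$ steps we have a network $G$ with $O(N^{27})$ nodes and $SC(G)>2^N$.

Let $G'$ consist of the cores of the modules and of $G_0$ without its link $vt$ of length $0$. The two remaining paths of $G_0$ have length $T$ and enough capacity. They deliver the flow at rate $1$ with latency $T$.

Consider a core, with ends $s,t$, and suppose that $\ell_s'\ge1$. The links into $t$ have total capacity $1$, so $\ell_t'\ge1$, and the assumption passes to the next core. At every inner node the incoming and outgoing capacities are equal. By (N2), $\ell_{v^-}-\ell_v$ therefore never rises above $0$ for $v\ne o$, or above $1$ for $v=o$.

Let $Q=\sum c_eq_e$, summed over the links leaving $s$. The preceding bounds and Lemma 1 give
$$\ell_t-\ell_s-1\le Q\le\ell_t-\ell_s .$$
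If $Q>1$, all these links are queued, so $Q'=1-\ell_s'\le0$. Hence $Q\le1$ at all times, and the core adds at most $2$ to the latency.

Thus $SC(G')\le60P+4PN$, and Braess's ratio is at least $2^N/N^{O(1)}$. Take $N=\lfloor n^{1/28}\rfloor$. ∎

**Corollary 6 (The loss can be permanent).** *The bound of Theorem 5 also holds for the ratio of steady state latencies.*

*Proof.* Append a link of capacity $1$ and length $0$ to $G$ and $G'$. Then $\ell_t'\ge1$ at the new sink, so the latency never decreases. In $G'$ the new link is never queued. ∎

## 4 Upper Bound on Braess's Ratio

Let $L>0$ be such that the links of length at most $L$ can carry the supply. Fix an acyclic static flow $f$ of value $1$ on these links that respects the capacities. Then $\sum_ef_e\tau_e\le nL$.

In this section we replace each $\ell_v$ by $\min(\ell_v,\ell_t)$. By Lemma 1 and the path decomposition of $x'$, this changes no $q_e$ and preserves (N2). Put $h_v=\ell_t-\ell_v\in[0,\lambda]$ and $a_v=\ell_v'$.

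The potential of Cominetti, Correa and Olver [5] is
$$\Phi(\mu)=\mu_t-\mu_s-\sum_{e=vw}c_e[\mu_w-\mu_v-\tau_e]^+ ,\qquad\mu\in\mathbb R^V.$$
For every feasible static flow $g$ of value $1$,
$$\sum_eg_e\tau_e-\Phi(\mu)=\sum_{e=vw}\Big(c_e[\mu_w-\mu_v-\tau_e]^+-g_e(\mu_w-\mu_v-\tau_e)\Big),\tag{6}$$
and every term on the right is nonnegative. So $\Phi\le nL$, while $\Phi(\ell(0))=\lambda(0)\ge0$. Write
$$\Delta(\mu)=\max\Phi-\Phi(\mu),\qquad D(\theta)=\tfrac{d}{d\theta}\Phi(\ell(\theta)).$$

Call $\theta>0$ *regular* if all $\ell_v$ and $x_e$ are differentiable, (N1) and (N2) hold, and $z_e'=0$ whenever $z_e=\tau_e$. Almost every time is regular. At such a time, choose $y_e\in[0,c_e]$ with $x_e'=y_ea_w$, taking $y_e=c_e$ if $z_e>\tau_e$ and $y_e=0$ if $z_e<\tau_e$.

For an ordered pair of nodes $p=vw$, put $z_p=\ell_w-\ell_v$, and let $x_p',y_p,f_p$ be sums over the links from $v$ to $w$. Let $x'(w)\le1$ be the flow into $w$, and put $\sigma(a)=\min(1,|\ln a|)$. The first lemma is a quantitative form of the monotonicity of $\Phi$ proved in [5].

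**Lemma 7.** *At every regular time,*
$$D\ge(\sqrt{a_t}-1)^2+\sum_{p=vw}y_p(\sqrt{a_v}-\sqrt{a_w})^2 .\tag{7}$$
*Moreover, $x'(w)\sigma(a_w)^2\le9nD$ for every $w$. In particular, $x'(w)\le20nD$ if $a_w>2$.*

*Proof.* We have $D=a_t-1+\sum_py_p(a_v-a_w)$. All nodes on flow paths have $a_v>0$, and $a_s=1$. Telescoping along these paths and using $\ln r\le2(\sqrt r-1)$, we get
$$0=\ln a_t+\sum_{x_p'>0}x_p'\ln\frac{a_v}{a_w}\le2(\sqrt{a_t}-1)+2\sum_py_p(\sqrt{a_va_w}-a_w).$$
Subtracting the right side from $D$ gives (7).

Next, $\sigma(rr')\le\sigma(r)+\sigma(r')$ and $\sigma(r)\le3|\sqrt r-1|$. So on any flow path through $w$,
$$\sigma(a_w)^2\le9n\sum_{uv\text{ on the path}}\big(\sqrt{a_u/a_v}-1\big)^2 .$$
Multiply by the path flows, sum, and apply (7). ∎

In particular, $0\le\Phi(\ell(\theta))\le nL$ at all times, and $\int D\le nL$.

Fix $H\ge nL$ and a time $\Theta$ such that $\lambda\le H$ on $[0,\Theta]$. For $\theta\le\Theta$, let $\eta(\theta)^2$ be the supremum of the averages of $D$ over intervals $[\theta_0,\theta]$ with $\max(0,\theta-2H)\le\theta_0<\theta$. At regular times $D\le\eta^2$.

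Lemma 7 says little about a node whose label hardly moves, since such a node receives almost no flow. We need to show that it cannot hide a large queue.

**Lemma 8.** *Let $\theta\le\Theta$ be regular, and let $\alpha>0$ satisfy $\eta(\theta)\le\alpha\le1/(8n)$. If $a_w(\theta)<\frac12$, $r>0$ and $h_w(\theta)\le r\le H$, then*
$$\sum_{e\text{ into }w}c_e\min(q_e(\theta),r)\le900n^4\alpha^2r .$$

*Proof.* Put $\rho=64n^2\alpha^2\le1$ and $\epsilon=1/(8n)$. Call a pair *wide* if its links with $z_e\ge\tau_e$ have total capacity at least $\rho$. Call a node *anchored* if it has a path of wide pairs to $t$. The sink is always anchored, and the times at which a given node is anchored form a closed set.

We claim that if $u$ is anchored at $\theta_0$, then for $\theta_1>\theta_0$,
$$\ell_u(\theta_1)-\ell_u(\theta_0)\ge\frac78(\theta_1-\theta_0)-\frac1{8\alpha^2}\int_{\theta_0}^{\theta_1}D .\tag{8}$$
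Let $\delta_v$ be the increase of $\ell_v$ on this interval, and let $p=vv'$ lie on the path. Whenever $z_p>z_p(\theta_0)$, we have $y_p\ge\rho$, and (7) gives
$$z_p'\le2\sqrt{a_{v'}}\big(\sqrt{a_{v'}}-\sqrt{a_v}\big)\le\epsilon a_{v'}+D/(\epsilon\rho).$$
Hence $\delta_v\ge(1-\epsilon)\delta_{v'}-\int D/(\epsilon\rho)$. In the same way, $1-a_t\le\epsilon+D/\epsilon$. Chaining these at most $n$ inequalities proves (8).

If $w$ were anchored at $\theta$, then (8) with $\theta_0=\theta$ and $\theta_1\downarrow\theta$ would give $a_w\ge\frac34$. So it is not. Now let $\theta_0<\theta$ be the largest of $0$, $\theta-2r$, and the last earlier time at which $w$ was anchored, if there is one. Put $T=\theta-\theta_0$.

On $(\theta_0,\theta)$, every flow path from $w$ to $t$ contains a pair with $y_p<\rho$. Distinguishing whether the head of this pair has speed at most $2$, Lemma 7 gives $x'(w)\le2n^2\rho+20n^2D$. So at most $\kappa T$ flow enters $w$ in this interval, where $\kappa=150n^4\alpha^2$.

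At some time in $[\theta_0,\theta]$, the queued links into $w$ have total capacity at most $4\kappa$. This is clear if $\theta_0=0$. Otherwise it follows from (N2), because $\ell_w$ increases by at least $T/4$. Indeed, either (8) applies to $w$, or $T=2r$ and (8) applied to $t$ gives $\delta_w\ge\delta_t-r\ge T/4$.

The links queued at that time contribute at most $4\kappa r$ to the sum. By (1), the others contribute at most $\kappa T\le2\kappa r$. ∎

The next lemma is the bound on the length of the trajectory announced in the introduction.

**Lemma 9.** $\displaystyle\int_0^\Theta\eta(\theta)\,d\theta=O(n^5H)$.

*Proof.* Let $\theta$ and $\alpha$ be as in Lemma 8. We first show that every $g\in[-b,0]^V$ satisfies
$$\Delta(\ell(\theta))\le\Delta(\ell(\theta)+g)+6n^2\alpha b+900n^5\alpha^2H .\tag{9}$$
For $e=vw$, put $\tilde y_e=y_e$ if $a_w\ge\frac12$, and $\tilde y_e=0$ otherwise. Since $c_e[z]^+\ge\tilde y_ez$ for all $z$, and $x'$ is a flow of value $1$,
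$$\Phi(\ell+g)-\Phi(\ell)\le\sum_{e=vw}(x_e'-\tilde y_e)(g_w-g_v)+\sum_{e=vw:\ a_w<1/2}c_eq_e .$$
In both cases $|x_e'-\tilde y_e|\le2x_e'\sigma(a_w)$, so Lemma 7 bounds the first sum by $6n^2\alpha b$. Lemma 8 with $r=H$ bounds the second. This proves (9).

Next, $\Phi$ has a maximizer $\mu^*$ with values in $[0,nL]$. To obtain it, take any maximizer with $\mu_s=0$ and truncate its values to $[0,\mu_t]$. Then shrink to $L$ each larger gap between consecutive values. Neither operation decreases $\Phi$, because the links of length at most $L$ have capacity at least $1$ across every cut.

By linear programming duality, $\Delta$ is the right side of (6) for a minimum cost flow. Grouping by pairs gives $\Delta(\mu)=\sum_{p=vw}\Delta_p(\mu_w-\mu_v)$, where each $\Delta_p$ is convex, nonnegative, and zero at $\mu_w^*-\mu_v^*$. For $k\ge0$ put
$$H_k=2^{-k}H,\qquad J_{p,k}=\{z\in[-H,H]:\Delta_p(z)\le H_k\},\qquad b_k=\sum_p\big(|J_{p,k}|-|J_{p,k+2n}|\big).$$
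The sets $J_{p,k}$ are nested intervals, so $\sum_kb_k\le4n^3H$.

Let $I_k$ be the interval of times $\theta\le\Theta$ with $H_k/2<\Delta(\ell(\theta))\le H_k$, and let $T_k$ be its length. For $\theta\in I_k$, consider the conditions
$$z_p+g_w-g_v\in J_{p,k+2n}\qquad\text{for all }p=vw .$$
These are difference constraints on $g$. They are satisfied by $\mu^*-\ell(\theta)$, so their constraint graph has no negative cycle. Since $z_p\in J_{p,k}$, its negative arc lengths sum to at least $-b_k$. Letting $g_v$ be the least length of a possibly empty path ending at $v$ gives a solution in $[-b_k,0]^V$. It satisfies
$$\Delta(\ell(\theta)+g)\le n^2H_{k+2n}\le H_k/4 .$$

Define $\eta_k$ like $\eta$, with $D\mathbf 1_{I_k}$ in place of $D$. The one-sided Hardy–Littlewood maximal inequality says that $\{\eta_k>\alpha\}$ has measure at most $\alpha^{-2}\int_{I_k}D\le H_k/(2\alpha^2)$.

Suppose that $T_k>7200n^5H$, and put $\alpha^2=H_k/T_k$. Then $\alpha\le1/(8n)$. Outside the first $2H$ time units of $I_k$ we have $\eta=\eta_k$ on $I_k$, so some regular $\theta\in I_k$ has $\eta(\theta)\le\alpha$. By (9),
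$$H_k/2\le H_k/4+6n^2\alpha b_k+H_k/8 ,$$
and therefore $\sqrt{T_kH_k}=H_k/\alpha\le48n^2b_k$.

For every $k$, the function $\eta_k$ is supported on an interval of length $T_k+2H$. Integrating the maximal inequality over $\alpha$, and using the last bound when $T_k$ is large, we obtain
$$\int\eta_k\le2\sqrt{(T_k+2H)H_k}=O\big(n^2b_k+n^32^{-k/2}H\big).$$
Since $\eta\le\sum_k\eta_k$, summing over $k$ proves the lemma. ∎

We also need to control the labels at the ends of a long queue on a link used by $f$.

**Lemma 10.** *Let $\theta\le\Theta$ be regular and $2nL\le r\le H/2$. If $p=vw$ has $z_p\ge r/n$ and $h_w\le2r$, then*
$$f_p\big(|a_v-1|+|a_w-1|+|a_t-1|\big)=O\big(n^3\sqrt{f_p}\,\eta+nD\big).$$

*Proof.* The links of $p$ used by $f$ have $q_e\ge r/(2n)$, so $y_p\ge f_p$. Recall that $f_p\le1$. We bound the term with $a_w$ in three cases.

- If $a_w<\frac12$, Lemma 8 applied with $2r$ gives $f_p\le3600n^5\eta^2$. This inequality is trivial if $\eta>1/(8n)$.
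- If $\frac12\le a_w\le2$, Lemma 7 gives $f_p(a_w-1)^2=O(nD)$.
- If $a_w>2$, Lemma 7 gives $f_pa_w\le20nD$.

Each case gives the required bound, and in each case $f_pa_w\le2f_p+20nD$. The other terms follow from (7), which implies
$$f_p|a_v-a_w|\le D+2\sqrt{f_pa_wD},\qquad|a_t-1|\le D+2\sqrt D .\qquad∎$$

Among $n$ widely separated scales, one always contains no height $h_v$. The flow $f$ crosses this scale on queued links, which limits the growth of the latency. The empty scale can change with time, and Lemma 9 pays for these changes.

**Theorem 11 (Latency bound).** *If the links of length at most $L>0$ can carry the supply, then $SC(G)\le n^{O(n)}L$.*

*Proof.* For a large absolute constant $C$, put
$$\beta=\frac1{Cn^{18}},\qquad r_j=\frac{2n^2L}{\beta}\Big(\frac3\beta\Big)^j\quad(0\le j<n),\qquad R=r_{n-1},\qquad H=20R .$$
Then $H=n^{O(n)}L$. Suppose that $\lambda$ reaches $H$, for the first time at $\Theta$. Since $\lambda(0)\le nL$, there is a last earlier time $\theta_1$ with $\lambda=3R$. On $[\theta_1,\Theta]$ define, for $p=vw$,
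$$u_{j,p}=[3-h_v/r_j]^+,\qquad\phi_{j,p}=\big[r_j(1-u_{j,p}^2)-h_w\big]^+,$$
$$S_j=\sum_pf_p\phi_{j,p}-(1-\beta)r_j,\qquad\Psi=\lambda+\max_jS_j .$$

Fix a time and an index $j$, and omit $j$ from the notation. Some open subinterval of $[r,2r]$ of length $r/n$ contains no height. Let $\mathcal C$ be the set of pairs $vw$ with $h_v$ above this interval and $h_w$ below it. This set is an $s$–$t$ cut, and Lemma 10 applies to its pairs.

A link crossing in the opposite direction contributes at least $f_er/n$ to (6) with $g=f$. The left side of (6) is at most $nL$, so
$$1\le f(\mathcal C)\le1+\beta .$$
The flow $x'$ does not cross in the opposite direction, and all links of $\mathcal C$ used by $f$ are queued. Hence $\sum_{\mathcal C}f_pa_w\le1$, and
$$\sum_{p=vw\in\mathcal C}f_p(a_w-1)\le0 .\tag{10}$$

Let $\mathcal A=\{p:\phi_p>0\}$. Its pairs have $h_w<r$ and $h_v>2r$, so $\mathcal A\subseteq\mathcal C$ and $S\le2\beta r$. On the other hand, one of the $n$ disjoint intervals $(\beta r_j,3r_j)$ contains no height. For that $j$, every pair of $\mathcal C$ has $\phi_p\ge(1-\beta)r_j$, so $S_j\ge0$. Consequently
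$$0\le\max_jS_j\le R,\qquad\Psi(\Theta)-\Psi(\theta_1)\ge16R .$$

Now let $j$ attain the maximum. From $S_j\ge0$ we get
$$|1-f(\mathcal A)|\le\beta,\qquad f(\mathcal C\setminus\mathcal A)\le2\beta,\qquad\sum_{p\in\mathcal A}f_pu_p^2\le2\beta .$$
Almost everywhere, $\Psi'=\lambda'+S_j'$ for such a $j$, and $\phi_p'=0$ wherever $\phi_p=0$. Thus
$$\Psi'=\big(1-f(\mathcal A)\big)(a_t-1)+\sum_{\mathcal A}f_p(a_w-1)+2\sum_{\mathcal A}f_pu_p(a_t-a_v).$$
By (10), the middle sum is at most $\sum_{\mathcal C\setminus\mathcal A}f_p|a_w-1|$. By the Cauchy–Schwarz inequality, both $\sum_{\mathcal C\setminus\mathcal A}\sqrt{f_p}$ and $\sum_{\mathcal A}u_p\sqrt{f_p}$ are at most $n\sqrt{2\beta}$. Since $u_p\le1$ on $\mathcal A$, Lemma 10 and (7) give
$$\Psi'\le O\big(n^4\sqrt\beta\,\eta+n^3D\big).$$
Integrating and applying Lemma 9, we obtain
$$16R\le O\big(n^9\sqrt\beta\,R+n^4L\big)=O\big(R/\sqrt C\big).$$
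This is false for large $C$. Hence $\lambda$ never reaches $H$. ∎

**Corollary 12 (The order of Braess's ratio).** *For all sufficiently large $n$,*
$$2^{n^{1/30}}\le B(n)\le2^{O(n\log n)} .$$

*Proof.* The lower bound is Theorem 5. For the upper bound, let $G'$ be a subnetwork that can carry the supply. By (N4), its steady state flow is a feasible static flow of value $1$. It uses only links with $\tau_e\le z_e\le SC(G')$. So Theorem 11 applies to $G$ for every $L>SC(G')$, and $SC(G)\le n^{O(n)}SC(G')$. ∎

## 5 Conclusion

With one source, one sink and constant data, Braess's ratio for flows over time is bounded by a function of the number of nodes alone. When parallel links are allowed, this function is $2^{n^{\Theta(1)}}$, whereas its static counterpart is linear.

Our bounds leave the power of $n$ undetermined. Is $\log B(n)$ nearly linear in $n$? Our construction also approximates smooth valves by many parallel links. Can the same growth be reached with polynomially many links, or in acyclic networks? Finally, the networks of [10] are series-parallel. Is $n-1$ the worst ratio within that class?

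## References

1. J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
2. D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.
3. X. Chen, X. Deng and C. Wang. Network topology that excludes Braess's paradox and maintains monotonicity in flows over time. arXiv:2609.32738, 2026.
4. R. Cominetti, J. Correa and O. Larré. Dynamic equilibria in fluid queueing networks. *Oper. Res.* 63, 2015.
5. R. Cominetti, J. Correa and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Oper. Res.* 70, 2022. Numbering as in arXiv:2112.10412.
6. N. Dahlmeier, P. Paschmanns, L. Ritter and R. Skorupinski. Optimizing the steady-state travel time of Nash flows over time with capacity increases. arXiv:2611.12486, 2026.
7. J. F. Dickson. On-chip high-voltage generation in MNOS integrated circuits using an improved voltage multiplier technique. *IEEE J. Solid-State Circuits* 11, 1976.
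8. R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory Comput. Syst.* 49, 2011.
9. H. Lin, T. Roughgarden, É. Tardos and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM J. Discrete Math.* 25, 2011.
10. M. Macko, K. Larson and Ľ. Steskal. Braess's paradox for flows over time. arXiv:1007.4864, 2010; *Theory Comput. Syst.* 53, 2013.
11. J. M. Manley and H. E. Rowe. Some general properties of nonlinear elements, Part I: General energy relations. *Proc. IRE* 44, 1956.
12. N. Olver, L. Sering and L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. FOCS 2021. Numbering as in arXiv:2111.06877.
13. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. Syst. Sci.* 72, 2006.
14. W. S. Vickrey. Congestion theory and transport investment. *Amer. Econ. Rev.* 59, 1969.
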